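# A square-root law for low-order control of lossless systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindberg and Pates showed that the smallest squared $H_2$ norm achievable when controlling a lossless system is $2\,\mathrm{tr}(CB)$. Their optimal controller has as many states, $N$, as the process. For systems with no direct term, we determine up to a universal constant the worst-case loss from using only $r$ states. For time-invariant linear controllers the loss is unbounded, even when $r=N-1$. For periodic linear controllers it is at most a constant times $\sqrt{N/r}$, for every $1\le r\le N$. No time-varying linear controller improves on this rate for certain single-input systems, or for any connected swing equation network with equal inertias. A version of the lower bound also holds for nonlinear controllers that retain finitely many bits between clock ticks.

***Keywords -*** **Optimal control, Reduced-order control, Power systems**

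## I. Introduction

Lossless systems are one of the few classes for which optimal output feedback is known in closed form [1]–[4]. The optimal $H_2$ controller is a damped copy of the process. When the process is a power network or a flexible structure, this copy is very large. It is therefore natural to ask how much of the optimal performance survives when the controller has to be small.

We study the following restriction of the $H_2$ problem in [1].

**Problem 1.** Let

$$\dot x=Ax+B(u+w_u),\quad x(0)=0,\qquad v=Cx,\qquad y=v+w_y, \tag{1}$$

be a controllable lossless process with $N$ states and $n$ inputs, where $w_u,w_y$ are independent Gaussian white noises of unit intensity. Let

$$\dot x_K=A_K(t)x_K+B_K(t)y,\quad x_K(0)=0,\qquad u=C_K(t)x_K, \tag{2}$$

be a controller of order at most $r$, and define

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\left(|v|^2+|u|^2\right)dt .$$

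Find the infimum $J_r^{\rm TI}$ of $J$ over stabilising time-invariant controllers, and the infimum $J_r^{\rm TV}$ over all time-varying controllers.

A time-varying controller has piecewise continuous coefficients, and may reset states to zero at prescribed isolated times. There is no direct term in (2), since it would make $J$ infinite. For a stabilising time-invariant controller, $J$ is the squared closed-loop $H_2$ norm. Lindberg and Pates [1, Theorem 1] proved that the optimum with no restriction on the order is

$$J^*=2\tau,\qquad \tau=\mathrm{tr}(CB),$$

and it is attained with $r=N$.

Section II shows how far this order can be reduced. Theorem 1 shows that with time-invariant control no reduction is safe. Replacing $A$ by $\kappa A$ leaves $J^*$ unchanged, but makes $J^{\rm TI}_{N-1}$ grow at least like $\kappa^{1/3}$. The main result, given by Theorem 2 and Corollary 1, is that time variation removes this obstruction. There is a universal constant $c_0$ such that for all $1\le r\le N$,

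$$\frac25\sqrt{\frac Nr}\;\le\;\sup\frac{J_r^{\rm TV}}{J^*}\;\le\;c_0\sqrt{\frac Nr}, \tag{3}$$

where the supremum is over the processes (1) of order $N$. The upper bound is achieved by periodic stabilising controllers, and the lower bound by a process with one input. In particular, for large $\kappa$ a periodic controller with one state outperforms every time-invariant controller with $N-1$ states, by an arbitrarily large factor. Section III applies the results to the swing equations.

Existing approaches to controller reduction do not appear to give bounds of this kind. LQG balancing [5], [6] discards states with small characteristic values, but for lossless systems these values all equal one. The performance guarantees in [7] require the discarded part of the controller to be small. The optimal projection equations [8] and their finite-horizon versions [9] are necessary conditions for optimality. It is well known that periodic controllers and generalised holds can do things that time-invariant controllers cannot [10], [11], and (3) quantifies such an advantage at fixed order. Information-theoretic work such as [12], [13] constrains information rates, rather than the amount that is stored. To our knowledge, neither side of (3) was previously known.

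## II. Fundamental limitations

As in [1], losslessness means that $PA+A^{\mathsf T}P=0$ and $PB=C^{\mathsf T}$ for some positive definite $P$. We use coordinates in which $P=I$, so that

$$A^{\mathsf T}=-A,\qquad C=B^{\mathsf T}.$$

Let $G(s)=B^{\mathsf T}(sI-A)^{-1}B$. For $\epsilon>0$, put

$$A_\epsilon=A-\epsilon BB^{\mathsf T},\qquad G_\epsilon=G(I+\epsilon G)^{-1}=B^{\mathsf T}(sI-A_\epsilon)^{-1}B .$$

By controllability $A_\epsilon$ is Hurwitz. Both Gramians of $G_\epsilon$ equal $I/(2\epsilon)$, and $G(i\omega)$ is skew-Hermitian. Hence

$$\|G_\epsilon\|_2^2=\frac{\tau}{2\epsilon},\qquad \|\epsilon G_\epsilon\|_\infty\le1,\qquad \|(I+\epsilon G)^{-1}\|_\infty\le1 . \tag{4}$$

Here $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $H_2$ and $H_\infty$ norms. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,Z]=AZ-ZA$.

### A. Time-invariant controllers

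**Theorem 1.** *For every process (1) there are constants $c_1,c_2>0$ such that, when $A$ is replaced by $\kappa A$ with $\kappa\ge1$,*

$$J^{\rm TI}_{N-1}\ge c_1\kappa^{1/3}\qquad\text{and}\qquad J^{\rm TI}_{n}\le c_2\kappa^{1/3}.$$

*Proof.* In this proof $c$ denotes constants that depend only on $(A,B)$.

*The lower bound:* Take a stabilising controller of order less than $N$. After discarding the uncontrollable part of $(A_K,B_K)$, the closed loop is controllable from the noise. We may therefore choose coordinates in which the stationary covariance of $x_K$ is $I$. In steady state, let

$$\Sigma=\mathbb E\,xx^{\mathsf T},\qquad \Gamma=\mathbb E\,xx_K^{\mathsf T},\qquad Q=\Gamma\Gamma^{\mathsf T},\qquad \Xi=BC_K\Gamma^{\mathsf T}+\Gamma C_K^{\mathsf T}B^{\mathsf T}.$$

Then $Q$ is singular, $0\preceq Q\preceq\Sigma$, and

$$J=\mathrm{tr}(B^{\mathsf T}\Sigma B)+\|C_K\|_F^2\ge2\tau,\qquad \|\Xi\|\le c\sqrt{J\|\Sigma\|}.$$

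The blocks of the closed-loop Lyapunov equation are

$$\kappa[A,\Sigma]+\Xi+BB^{\mathsf T}=0, \tag{5}$$

$$\kappa A\Gamma+\Gamma A_K^{\mathsf T}+BC_K+\Sigma BB_K^{\mathsf T}=0,$$

$$A_K+A_K^{\mathsf T}+B_KB^{\mathsf T}\Gamma+\Gamma^{\mathsf T}BB_K^{\mathsf T}+B_KB_K^{\mathsf T}=0.$$

Multiply the second equation on the right by $\Gamma^{\mathsf T}$, add the transpose, and eliminate $A_K+A_K^{\mathsf T}$ using the third. With $R=(\Sigma-Q)B$ and $\tilde R=R-\Gamma B_K$, this gives

$$\kappa[A,Q]+\Xi+RR^{\mathsf T}-\tilde R\tilde R^{\mathsf T}=0. \tag{6}$$

Taking traces in (5) and (6) shows that $\|\tilde R\|_F^2=\|R\|_F^2-\tau$.

Let $\mathcal P(Z)=\sum_j\Pi_jZ\Pi_j$, where the $\Pi_j$ are the orthogonal projections onto the complex eigenspaces of $A$. Then $\|Z-\mathcal P(Z)\|\le c\|[A,Z]\|$ for all $Z$. By controllability, $\mathcal P(BB^{\mathsf T})\succeq\lambda I$ for some $\lambda>0$. Equation (5) therefore implies

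$$\lambda\|\Sigma\|\le\mathrm{tr}\left(BB^{\mathsf T}\mathcal P(\Sigma)\right)\le J+c\left(1+\sqrt{J\|\Sigma\|}\right).$$

It follows that $\|\Sigma\|$, $\|\Xi\|$, $\|R\|_F$ and $\|\tilde R\|_F$ are all at most $cJ$. By (6),

$$\|Q-\mathcal P(Q)\|\le cJ^2/\kappa .$$

If $\psi$ is a unit eigenvector of $A$, then $\psi^*[A,\Sigma]\psi=0$, and so (5) gives

$$|B^{\mathsf T}\psi|^2=-\psi^*\Xi\psi\le2|B^{\mathsf T}\psi|\sqrt{J\,\psi^*Q\psi}.$$

Thus $\mathcal P(Q)\succeq\lambda I/(4J)$. Since $Q$ is singular, $\lambda/(4J)\le cJ^2/\kappa$, as required.

*The upper bound:* Use the controller of order $n$ given by

$$u=-\frac{\epsilon\Omega}{s+\Omega}\,y,\qquad \epsilon=\kappa^{-1/3},\qquad \Omega=4\kappa(\|A\|+\tau). \tag{7}$$

With $G$ and $G_\epsilon$ referring to the scaled process,

$$v=\frac{s}{s+\Omega}\,\epsilon G_\epsilon v+G_\epsilon\Big(w_u-\frac{\epsilon\Omega}{s+\Omega}w_y\Big).$$

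The transfer function multiplying $v$ on the right has $H_\infty$ norm at most $1/2$. For $|\omega|\le2\kappa\|A\|$ this follows from (4). For larger $|\omega|$ it follows from $\|G_\epsilon(i\omega)\|\le\|G(i\omega)\|\le2\tau/|\omega|$. The loop is therefore stable, with

$$\mathbb E|v|^2\le4\tau/\epsilon,\qquad \mathbb E|u|^2\le2\epsilon^2\left(\mathbb E|v|^2+n\Omega/2\right).$$

Both are at most $c\kappa^{1/3}$. ∎

### B. Periodic controllers

**Theorem 2.** *There is a universal constant $c_0$ with the following property. For every process (1) and every $1\le r\le N$, there is a periodic, exponentially stabilising controller of order $r$ such that*

$$J\le c_0\sqrt{N/r}\;J^* .$$

**Remark 1.** The constant from the proof is large, and we have not optimised it. The coefficients and the period depend on the process. Resets are not essential. A reset can be replaced by damping at rate $k^2$ for a time $1/k$. As $k\to\infty$ the closed-loop transition matrices converge boundedly, so stability is retained for large $k$ and the cost converges.

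The controller imitates the feedback $u=-\epsilon v$. Each state estimates one random combination of the outputs at one random time, applies a pulse against it, and is then reused. This resembles the randomised Kaczmarz method [14], and the analysis is a mean-square small gain argument in the spirit of [15]. The estimate and the pulse must each be completed in a limited time. The next lemma shows that the price of this does not depend on the natural frequencies.

**Lemma 1.** *For all $\epsilon,\ell>0$ there are $n\times n$ filters $F,\tilde F$, with impulse responses $f,\tilde f$ that are smooth on $[0,\ell]$ and zero elsewhere, such that*

$$\|I-F\|_\infty,\ \|I-\tilde F\|_\infty\le1,$$

$$\|\epsilon(I-F)G_\epsilon\|_\infty,\ \|\epsilon G_\epsilon(I-\tilde F)\|_\infty\le\tfrac1{10},$$

$$\|F\|_2^2,\ \|\tilde F\|_2^2\le\phi^2:=20\,(N/\ell+\epsilon\tau).$$

*Proof.* It suffices to construct $F$, since $\tilde F$ can be taken as the transpose of the filter for $(-A,B)$.

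*A rapidly decaying filter:* Put $a=10/\ell$ and $\nu=20\epsilon$. Let $Y$ be the stabilising solution of

$$(A+aI)Y+Y(A+aI)^{\mathsf T}-YBB^{\mathsf T}Y+\nu^2BB^{\mathsf T}=0. \tag{8}$$

Define $A_Y=A-YBB^{\mathsf T}$ and $F_0(s)=B^{\mathsf T}(sI-A_Y)^{-1}YB$. Evaluated at $s-a$, the functions $I-F_0$ and $\nu(I-F_0)G$ are the normalised left coprime factors of $\nu G(s-a)$ [16, §13.8]. Such factors are stable, with $H_\infty$ norm at most one. Therefore

$$\|I-F_0(s)\|\le1,\qquad \|(I-F_0(s))G(s)\|\le1/\nu\qquad(\mathrm{Re}\,s\ge-a). \tag{9}$$

With $Z=Y-\nu I$, equation (8) becomes

$$(A_Y+aI)Z+Z(A_Y+aI)^{\mathsf T}=-ZBB^{\mathsf T}Z-2a\nu I,$$

so $Y\succeq\nu I$. Equation (8) also gives $A_YY+YA_Y^{\mathsf T}+YBB^{\mathsf T}Y\preceq0$, so $Y$ dominates the controllability Gramian of $F_0$. Multiplying (8) by $Y^{-1}$ and taking the trace now gives

$$\|F_0\|_2^2\le\mathrm{tr}(B^{\mathsf T}YB)=2aN+\nu^2\,\mathrm{tr}(B^{\mathsf T}Y^{-1}B)\le2aN+\nu\tau=\phi^2 .$$

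*Truncation:* Let $f_0$ be the impulse response of $F_0$, and put $f(t)=\max(1-t/\ell,0)f_0(t)$. Clearly $\|F\|_2\le\phi$. On the imaginary axis, $I-F$ is the convolution of $I-F_0$ with the Fejér kernel, which is a probability density. Hence $\|I-F\|_\infty\le1$.

Next, $f_0(t)-f(t)=\chi(t)e^{at}f_0(t)$, where $\chi(t)=\min(t/\ell,1)e^{-at}$ for $t\ge0$ and $\chi(t)=0$ otherwise. Thus $F_0-F$ is the convolution of $F_0(i\omega-a)$ with $\hat\chi/(2\pi)$. Since $\int\hat\chi=2\pi\chi(0)=0$, we may replace $F_0$ by $F_0-I$ in this convolution. By (9), Cauchy–Schwarz and Plancherel,

$$\|F_0-F\|_\infty\le\frac1{2\pi}\int|\hat\chi|\le\frac{\|\dot\chi+a\chi\|_{L_2}}{\sqrt{2a}}\le\frac1{2a\ell}=\frac1{20}.$$

Together with (4) and (9), this gives $\|\epsilon(I-F)G_\epsilon\|_\infty\le\epsilon/\nu+1/20=1/10$. ∎

*Proof of Theorem 2.* Rescaling time multiplies $J$ and $\tau$ by the same factor, so assume that $\tau=1$. In this proof $c$ denotes universal constants. We first construct a random controller for $r\ge2$, then treat $r=1$, and finally extract a periodic controller.

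*The controller:* Set

$$\epsilon=\sqrt{r/N},\qquad \alpha=1/2400,\qquad h=\alpha/\epsilon,\qquad \ell=(r-1)h/2 .$$

Take $F,\tilde F$ from Lemma 1. Both have $H_\infty$ norm at most $2$. Since $N/\ell\le4/(\alpha\epsilon)$ and $\epsilon\le1$, we have $\phi^2\le c/\epsilon$.

For $j\ge0$, draw $t_j$ uniformly from $S_j=[jh,(j+1)h)$ and $\sigma_j$ uniformly from $\{-1,1\}^n$, all independently. We call these choices the schedule. Define

$$\eta=Fy,\qquad p_j=-\epsilon h\,\sigma_j\sigma_j^{\mathsf T}\eta(t_j),\qquad u(t)=\sum_j\tilde f(t-t_j)\,p_j .$$

The $j$th pulse depends on the measurements only through the scalar $\sigma_j^{\mathsf T}\eta(t_j)$. One state can compute this scalar. It is reset at time $t_j-\ell$, integrates $\sigma_j^{\mathsf T}f(t_j-t)y(t)$ until $t_j$, and holds the result until $t_j+\ell$. (Signals are zero for $t<0$.) Since $t_{j+r}-t_j>2\ell$, the same state can then serve pulse $j+r$. Every schedule therefore defines a controller (2) of order $r$.

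*The sampling errors:* Let $T$ be a multiple of $h$. For a signal $z$ write $\|z\|_T^2=\mathbb E\int_0^T|z|^2dt$, where the expectation includes the schedule. All such norms below are finite, because the coefficients of the controller are uniformly bounded. We treat two situations together:

- $x(0)=0$ and the noise is present, in which case we put $\Lambda=T$;
- $x(0)=x_0$ and the noise is absent, in which case we put $\Lambda=|x_0|^2$.

On $S_j$, let $\eta^\circ$ be the value that $\eta$ would take if the pulses $j,j+1,\dots$ were omitted. It is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by the entire noise and by $(t_i,\sigma_i)_{i<j}$. By causality, $\eta(t_j)=\eta^\circ(t_j)$.

For a fixed vector $z$,

$$\mathbb E\,\sigma_j\sigma_j^{\mathsf T}zz^{\mathsf T}\sigma_j\sigma_j^{\mathsf T}=|z|^2I+2zz^{\mathsf T}-2\,\mathrm{diag}(z_i^2)\preceq3|z|^2I.$$

Averaging over $t_j$ shows that for every deterministic matrix function $k$,

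$$\mathbb E\int|k(t)p_j|^2dt\le3\epsilon^2h\int\|k(t)\|_F^2\,dt\;\,\mathbb E\int_{S_j}|\eta^\circ|^2dt. \tag{10}$$

Let $d=\eta-\eta^\circ$. On $S_j$ we have $d(t)=g_F(t-t_j)p_j$, where $g_F$ is the impulse response of $FG\tilde F$. The impulse response of $G$ has Frobenius norm at most $\tau=1$ at all times. By causality, $\int_0^t\|g_F\|_F^2\le16t$. Hence (10) gives

$$\|d\|_T\le7\alpha\|\eta^\circ\|_T. \tag{11}$$

Given $\mathcal F_j$, the conditional mean of the $j$th pulse is $-\epsilon\tilde F(1_{S_j}\eta^\circ)$. Thus

$$u=-\epsilon\tilde F\eta^\circ+\mu, \tag{12}$$

where $\mu$ is a sum of martingale differences. These are orthogonal, and so are their images under $G_\epsilon$. Applying (10) to the impulse responses of $\tilde F$ and $G_\epsilon\tilde F$ gives

$$\|\mu\|_T^2\le3\alpha\epsilon\phi^2\|\eta^\circ\|_T^2,\qquad \|G_\epsilon\mu\|_T^2\le6\alpha\|\eta^\circ\|_T^2. \tag{13}$$

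*Closing the loop:* The process equation can be written as

$$\dot x=A_\epsilon x+B(u+\epsilon v+w_u). \tag{14}$$

Substitute (12) and $\eta^\circ=Fv+Fw_y-d$. With $v'=(I-F)v$, this gives

$$v=e+\epsilon G_\epsilon(I-\tilde F)Fv+\epsilon G_\epsilon v', \tag{15}$$

where

$$e=B^{\mathsf T}e^{A_\epsilon t}x(0)+G_\epsilon w_u-\epsilon G_\epsilon\tilde F(Fw_y-d)+G_\epsilon\mu .$$

Apply Lemma 1 to (15), and to (15) multiplied by $I-F$. Since $\|v'\|_T\le\|v\|_T$, we obtain

$$\|v\|_T\le\|e\|_T+\tfrac15\|v\|_T+\|v'\|_T,\qquad \|v'\|_T\le\|e\|_T+\tfrac3{10}\|v\|_T .$$

Therefore $\|v\|_T\le4\|e\|_T$. By (4), (11) and (13),

$$\|e\|_T\le\sqrt{\Lambda/(2\epsilon)}+2\phi\sqrt\Lambda+\left(14\alpha+\sqrt{6\alpha}\right)\|\eta^\circ\|_T .$$

Consequently

$$\|\eta^\circ\|_T\le2\|v\|_T+\phi\sqrt\Lambda+\|d\|_T\le c\sqrt{\Lambda/\epsilon}+\left(119\alpha+8\sqrt{6\alpha}\right)\|\eta^\circ\|_T. \tag{16}$$

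The last coefficient is less than $1/2$, so $\|\eta^\circ\|_T^2\le c\Lambda/\epsilon$. By (12) and (13), $\|u\|_T\le c\|\eta^\circ\|_T$. We conclude that

$$\|v\|_T^2+\|u\|_T^2\le c\Lambda/\epsilon. \tag{17}$$

*The case $r=1$:* Take $\ell=\alpha h/2$ instead, and omit pulse $j\ge1$ whenever $t_j\le t_{j-1}+2\ell$. One state then suffices. Let $\mathcal B$ be the union of the sets $S_j\cap[0,t_{j-1}+2\ell]$, each of which is $\mathcal F_j$-measurable. The bounds (10), (11) and (13) still hold, while (12) acquires the extra term $\epsilon\tilde F(1_{\mathcal B}\eta^\circ)$.

To bound this term, let $\eta^{\circ\circ}$ on $S_j$ be the value of $\eta^\circ$ when pulse $j-1$ is omitted as well. As in (11), but integrating $g_F$ over $[0,2h]$, we have $\|\eta^\circ-\eta^{\circ\circ}\|_T\le10\alpha\|\eta^\circ\|_T$. On $S_j$, the signal $\eta^{\circ\circ}$ is independent of $t_{j-1}$, and $\mathcal B$ meets $S_j$ with probability at most $\alpha$. Hence

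$$\|1_{\mathcal B}\eta^\circ\|_T\le\left(\sqrt\alpha\,(1+10\alpha)+10\alpha\right)\|\eta^\circ\|_T .$$

This adds $O(\sqrt\alpha)$ to the last coefficient in (16). For a smaller universal $\alpha$, that coefficient is again below $1/2$. Since $N/\ell=2/(\alpha^2\epsilon)$, we still have $\phi^2\le c/\epsilon$, and (17) follows as before.

*Removing the randomness:* Consider first the noise-free system. For a given schedule, let $\Phi_t$ map $x(0)$ to $x(t)$, and let $\mathcal C$ be the total cost on $[0,\infty)$ summed over an orthonormal basis of initial process states. By (17), $\mathcal C<\infty$ almost surely. By (14), this implies that $\Phi_t\to0$.

Now consider the noisy system with $x(0)=0$, and let $\mathcal J_T$ be its expected cost on $[0,T]$ for a given schedule. By (17) and Fatou's lemma, we can fix a schedule for which $\mathcal C<\infty$ and $\mathcal J_T\le2cT/\epsilon$ for arbitrarily large $T$. For such $T$, (14) gives $\int_0^T\mathbb E|x|^2dt\le c'T$, with $c'$ independent of $T$. So there is a time $T_0\in[T/2,T]$ with $\mathbb E|x(T_0)|^2\le2c'$. If $T$ is large, then also $\|\Phi_{T_0}\|\le1/2$.

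Run the controller on $[0,T_0)$, reset all its states, and repeat. This controller is periodic and exponentially stabilising. It gives $\mathbb E|x(kT_0)|^2\le3c'$ for all $k$, so the cost of each period is at most $\mathcal J_T+3c'\mathcal C$. Hence $J\le4c/\epsilon+6c'\mathcal C/T$, which is at most $5c\sqrt{N/r}$ when $T$ is large. ∎

### C. A matching lower bound

The lower bound uses only the fact that the controller carries little information from one moment to the next. It therefore extends to a class of nonlinear controllers.

A *$b$-bit controller with clock period $\delta$* holds a word in $\{0,1\}^b$ at each time $k\delta$. During the following period, both $u$ and the next word are measurable functions of $k$, the current word, and the measurements from that period. The functions are otherwise arbitrary, except that $u$ must be causal and the closed loop must have a non-anticipating solution.

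Let $g_\delta$ be the induced norm of $G$ on $L_2[0,\delta]$, and put

$$\beta_\delta=\min\{\|CB\|,\;2g_\delta/\delta\}.$$

**Theorem 3.** *For every process (1) and every $\delta>0$,*

$$\beta_\delta\,J^2\,(m+\delta J)\ge\tau^3. \tag{18}$$

*This holds with $m=r$ for every controller (2) of order $r$, and with $m=2b\ln2$ for every $b$-bit controller with clock period $\delta$.*

*Proof.* Assume that $J<\infty$, and fix $\epsilon>0$.

*A comparison process:* Let $\dot q=A_\epsilon q+Bw_u$, where $q(0)$ is centred Gaussian with covariance $I/(2\epsilon)$ and independent of the noises. Then $q$ is stationary, and $\bar v=B^{\mathsf T}q$ satisfies $\mathbb E|\bar v|^2=\tau/(2\epsilon)$. By Itô's formula,

$$\mathbb E|x(T)|^2=\tau T+2\,\mathbb E\int_0^Tv^{\mathsf T}u\,dt=O(T).$$

Applying the same formula to $q^{\mathsf T}x$ therefore gives

$$\tau T=\epsilon\,\mathbb E\int_0^T\bar v^{\mathsf T}v\,dt-\mathbb E\int_0^T\bar v^{\mathsf T}u\,dt+O(\sqrt T). \tag{19}$$

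*What the controller can know:* Consider a window $S=[k\delta,(k+1)\delta]$. Let $\xi$ be the controller's state or word at time $k\delta$, and let $y_S$ be the path $t\mapsto\int_{k\delta}^ty$ on $S$. On this window $u$ is a function of $(\xi,y_S)$. We claim that if $\zeta$ is a finite-dimensional standard Gaussian vector depending linearly on $(q(0),w_u)$, then

$$\mathbb E\big|\mathbb E[\zeta\mid\xi,y_S]\big|^2\le m+\mathbb E\int_S|v|^2dt. \tag{20}$$

We use two standard facts about relative entropy.

1. The law of a Brownian motion with adapted drift $v$ has relative entropy at most $\frac12\mathbb E\int|v|^2dt$ with respect to Wiener measure [17, Proposition 1]. See also [18].
2. A law with mean $z$ has relative entropy at least $\frac12|z-z_0|^2$ with respect to any Gaussian law with mean $z_0$ and covariance at most $I$. This is the Donsker–Varadhan inequality with a linear test function, used in a similar way in [19].

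The pair $(\zeta,\xi)$ is independent of the sensor noise on $S$. Also, mutual information is at most the average relative entropy with respect to any fixed reference law. The first fact therefore gives

$$\mathcal I(\zeta;y_S\mid\xi)\le\tfrac12\,\mathbb E\int_S|v|^2dt,$$

where $\mathcal I$ denotes mutual information.

For a $b$-bit controller, the second fact bounds the left side of (20) by

$$2\,\mathcal I(\zeta;\xi,y_S)\le2b\ln2+2\,\mathcal I(\zeta;y_S\mid\xi).$$

For a linear controller, $(\zeta,\xi)$ is jointly Gaussian. The covariance of $\mathbb E[\zeta\mid\xi]$ is at most $I$ and has rank at most $r$, so $\mathbb E|\mathbb E[\zeta\mid\xi]|^2\le r$. Applying the second fact conditionally on $\xi$ gives

$$\mathbb E\big|\mathbb E[\zeta\mid\xi,y_S]-\mathbb E[\zeta\mid\xi]\big|^2\le2\,\mathcal I(\zeta;y_S\mid\xi).$$

These two components are orthogonal, so (20) holds in both cases.

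*Combining the estimates:* For $t\ge t'$,

$$\mathbb E\,\bar v(t)\bar v(t')^{\mathsf T}=\frac1{2\epsilon}B^{\mathsf T}e^{A_\epsilon(t-t')}B.$$

The covariance operator of $\bar v$ on $L_2(S)$ is thus $(G_\epsilon+G_\epsilon^*)/(2\epsilon)$. The kernel of $G_\epsilon+G_\epsilon^*$ is bounded by $\|CB\|$, and by (4) the norm of $G_\epsilon$ on $L_2(S)$ is at most $g_\delta$. The covariance operator therefore has norm at most $\delta\beta_\delta/(2\epsilon)$.

Apply (20) to finitely many normalised Karhunen–Loève coefficients of $\bar v$, and pass to the limit. This gives

$$\mathbb E\int_S\big|\mathbb E[\bar v(t)\mid\xi,y_S]\big|^2dt\le\frac{\delta\beta_\delta}{2\epsilon}\Big(m+\mathbb E\int_S|v|^2dt\Big).$$

In the second integral of (19), $\bar v$ may be replaced on each window by this conditional mean. Apply Cauchy–Schwarz to the two integrals together, and let $T\to\infty$ through multiples of $\delta$. We obtain

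$$\tau^2\le J\left(\frac{\epsilon\tau}2+\frac{\beta_\delta(m+\delta J)}{2\epsilon}\right).$$

Minimising over $\epsilon$ gives (18). ∎

**Corollary 1.**

1. *For every process (1) and every $r\ge1$, $\;J_r^{\rm TV}\ge\tau^{3/2}/\sqrt{r\|CB\|}$.*
2. *For every $N$ there is a single-input process of order $N$ with $J_r^{\rm TV}\ge\frac25\sqrt{N/r}\,J^*$ for all $1\le r\le N$.*
3. *For every $N$ and $\delta$ there is a single-input process of order $N$, with $\tau=1$, on which a $b$-bit controller with clock period $\delta$ achieves $J\le\rho J^*$ only if*
$$2b\ln2\ge\frac{3N}{16\rho^2}-2\rho\delta .$$

*Proof.* For the first part, use $\beta_\delta\le\|CB\|$ and let $\delta\to0$. For the others, take

$$G(s)=\frac1N\sum_{j=1}^N\frac1{s-i\kappa\omega_j},\qquad \omega_j=j-\frac{N+1}2 .$$

This is a real lossless transfer function of order $N$, with $\tau=1$. On $L_2[0,\delta]$ it acts as $\frac1N\sum_jD_jVD_j^*$. Here $D_j$ is multiplication by $e^{i\kappa\omega_jt}$, and $V$ is the integration operator, which is compact and has norm $2\delta/\pi$.

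For $j\ne k$, $D_j^*D_k\to0$ weakly as $\kappa\to\infty$. Hence $V^*D_j^*D_kV$ and $VD_j^*D_kV^*$ tend to zero in norm. The Cotlar–Stein lemma then gives $\limsup_{\kappa\to\infty}g_\delta\le2\delta/(\pi N)$. We may thus fix $\kappa$ so that $\beta_\delta\le4/(3N)$, and the third part follows from (18).

For the second part take $\delta=1/(8\sqrt N)$. If $J<\frac45\sqrt{N/r}$, then $\delta J\le r/10$. The left side of (18) is then less than $\frac43\cdot\frac{16}{25}\cdot\frac{11}{10}<1$, a contradiction. ∎

Theorem 2 and the second part of Corollary 1 together prove (3).

## III. Implications for power system control

We now specialise to the linearised, undamped swing equation model of [1]. The conclusions concern this simplified model, with the unit weights and noise intensities of Problem 1.

### A. Applying the results to swing equation models

Consider a connected network with positive edge weights and $n\ge2$ generator buses. Let $M=\mathrm{diag}(M_1,\dots,M_n)$ contain the inertias. Factor the reduced Laplacian as $LL^{\mathsf T}$, where $L$ has $n-1$ independent columns. By [1, §III-A], the model is a controllable lossless process. In our coordinates,

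$$A=\begin{bmatrix}0&-M^{-1/2}L\\L^{\mathsf T}M^{-1/2}&0\end{bmatrix},\qquad B=\begin{bmatrix}M^{-1/2}\\0\end{bmatrix}.$$

Thus $N=2n-1$, $CB=M^{-1}$ and $J^*=2n/\mathrm{HM}$, where $\mathrm{HM}$ is the harmonic mean of the inertias. Let $M_{\min}$ be the smallest inertia. Theorem 2 and Corollary 1 give, for $1\le r\le2n-1$,

$$\frac12\sqrt{\frac{M_{\min}}{\mathrm{HM}}}\,\sqrt{\frac nr}\;\le\;\frac{J_r^{\rm TV}}{J^*}\;\le\;c_0\sqrt{\frac{2n}r}. \tag{21}$$

With equal inertias, (21) determines $J^{\rm TV}_r$ up to a universal factor for every topology and every choice of edge weights. The two sides also agree up to a constant whenever a fixed fraction of the buses have inertia within a fixed factor of $M_{\min}$, however heavy the other machines are. This describes a system with a substantial share of similar low-inertia sources.

### B. The impact of strengthening the network

Multiplying all edge weights by $k\ge1$ replaces $A$ by $\sqrt k\,A$. This changes neither $J^*$ nor the bounds in (21). In contrast, Theorem 1 gives

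$$c_1k^{1/6}\le J_r^{\rm TI}\le c_2k^{1/6}\qquad(n\le r\le2n-2),$$

where the constants depend on the unscaled model, and the lower bound also holds for $r<n$. A time-invariant controller that lacks even one state therefore scales no better in $k$ than the filtered droop law (7). This applies in particular to $H_2$ optimal controllers designed on lumped models with fewer than $n$ buses.

### C. Memory requirements

Suppose that all inertias equal $M_0$. By Theorem 3, a $b$-bit controller with clock period $\delta$ achieves $J\le\rho J^*$ only if

$$b\ge\frac n{2\ln2}\left(\frac1{4\rho^2}-\frac{2\rho\delta}{M_0}\right).$$

For fixed $\rho$ and $\delta\le M_0/(16\rho^3)$, the memory must grow linearly with the number of buses. This holds even if the controller is centralised, nonlinear and time-varying.

## IV. Conclusions

For lossless systems with no direct term, a time-invariant linear controller needs all $N$ states to be sure of coming within a bounded factor of the limit $2\,\mathrm{tr}(CB)$. A periodic linear controller with $r$ states can always come within a factor of order $\sqrt{N/r}$, and this rate cannot be improved by any time-varying linear controller. The best constant in (3) remains open, as does the question of whether the lower bound for $b$-bit controllers can be matched.
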